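# Krylov acceleration with polylogarithmic memory and arbitrary numbers of inner iterations for sectorial splittings of singular linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consistent, possibly singular linear systems preconditioned by $\ell_k$ steps of a matrix splitting iteration, where $\ell_k$ may change arbitrarily between outer iterations. The residual iteration matrix is assumed to have norm at most $1-1/\kappa$ and to satisfy a sector condition of angle $\theta<\pi/2$. We give a flexible minimal residual method that stores polylogarithmically many vectors in $\kappa$. Up to a logarithmic factor, each outer iteration contributes $\min(1,\ell_k/\kappa)^\beta$ to its convergence exponent, where $\beta=\pi/(2\pi-2\theta)$ is the worst-case exponent of full GMRES with fixed $\ell$. The method needs an upper estimate of $\log\kappa$, but neither $\theta$ nor an inner tolerance. For a fixed sectorial preconditioned matrix, $O(\log\kappa\log\log\kappa)$ vectors give the optimal worst-case iteration count up to a constant. All results assume exact arithmetic.

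## 1 Introduction

Let
$$Ax=b,\qquad A\in\mathbb R^{n\times n},\quad b\in\mathcal R(A),\tag{1.1}$$
where $A$ is possibly singular and $\mathcal R(A)$ is its range. Let $A=M-N$ with $M$ nonsingular, and let $G=NM^{-1}$ be the residual iteration matrix. Taking $\ell$ steps of the splitting iteration for $Az=v$ from zero gives $z=C^{(\ell)}v$, where
$$C^{(\ell)}=M^{-1}\sum_{i=0}^{\ell-1}G^i,\qquad AC^{(\ell)}=\mathrm I-G^\ell.\tag{1.2}$$

Morikuni [18] proved that GMRES preconditioned by $C^{(\ell)}$ solves (1.1) without breakdown if the splitting is semiconvergent. He also pointed out a trade-off. A larger $\ell$ saves orthogonalizations, but for the same total number of splitting steps it searches a smaller space. The flexible GMRES (FGMRES) method [22] lets the number $\ell_k$ of steps vary. For this method, [18] excludes breakdown by an inner tolerance, gives no rate, and reports that the tolerance is expensive to meet.

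This leaves two questions. Does Krylov acceleration survive if $\ell_k$ varies freely? Does one have to pay for it with long recurrences?

Known bounds do not settle them. Suppose that $\|G\|\le1-1/\kappa$ on $\mathcal R(A)$. The one-step analysis of the generalized conjugate residual (GCR) method and its flexible variants [2, 11, 23] gives the convergence exponent $\sum_k\ell_k/\kappa$, which is that of the splitting iteration alone. Golub and Ye [13] and Notay [20] treat preconditioners close to a fixed one. Knyazev and Lashuk [17] show that unrestricted variable preconditioning can slow the conjugate gradient (CG) method to steepest descent. The recent FGMRES bounds of Güttel and Nyman require either inner residuals at most $1/2$ [15], or closeness to a reference preconditioner, in which case the rate is of Elman type [16].

For a fixed preconditioner, numerical range bounds [4, 8] give full GMRES an accelerated rate. Semi-iterative methods [10] accelerate with little memory, but need an enclosure of the spectrum or a search for one. Exact minimal residual iterates generally admit no short recurrence [12], which has motivated truncation and augmentation strategies such as [3, 9].

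We answer both questions, up to logarithmic factors, for splittings that satisfy the sector condition (3.1) with an angle $\theta<\pi/2$. Put
$$\beta=\frac{\pi}{2(\pi-\theta)}\in[1/2,1).$$
Algorithm 2.1, with its parameter $p$ of order $\log\kappa$, satisfies
$$\|r_k\|\le2\exp\Bigl(-\frac{c}{p^{2-2\beta}}\sum_{j<k}\min(1,\ell_j/\kappa)^\beta\Bigr)\|r_0\|\tag{1.3}$$
for **every** sequence $\ell_0,\ell_1,\dots$, even an adaptively chosen one (Theorem 3.3). Here $r_k=b-Ax_k$, and $c>0$ depends only on $\theta$. The method stores $O(p^4\log p)$ vectors. For a fixed preconditioner it stores $O(p\log p)$ vectors and the factor $p^{2-2\beta}$ disappears (Theorem 2.4).

The method applies the inner iterations to the residual. This matters: with Arnoldi vectors, FGMRES can break down even for a symmetric convergent splitting (see Appendix).

Several ingredients come from other areas. Retaining only those sums of search directions that a convergence proof uses goes back to Nemirovski; see [19]. The positivity argument is a multiplier argument as in control theory [24], and our multiplier is Oustaloup's approximation of a fractional integrator [21]. The sector condition defines Arlinskiĭ's class of contractions [1].

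Section 2 presents the method and analyzes a fixed preconditioner. Section 3 treats a variable number of splitting iterations. Section 4 checks the assumptions for standard splittings, and section 5 contains concluding remarks.

## 2 A limited-memory method and its convergence for a fixed preconditioner

Fix a real inner product on $\mathcal V=\mathcal R(A)$ and extend it to the complexification, linearly in the first argument. Norms, adjoints and numerical ranges $W(\cdot)$ refer to this inner product, and preconditioned matrices are restricted to $\mathcal V$. Let
$$\Sigma_\theta=\{z\in\mathbb C:\operatorname{Re}z\ge0,\ |\operatorname{Im}z|\le\tau\operatorname{Re}z\},\qquad\tau=\tan\theta,\quad0\le\theta<\pi/2.$$
If $W(F)\subset\Sigma_\theta$, the Cauchy–Schwarz inequality for the Hermitian and skew-Hermitian parts gives
$$|\langle Fx,y\rangle|\le(1+\tau)\bigl(\operatorname{Re}\langle Fx,x\rangle\operatorname{Re}\langle Fy,y\rangle\bigr)^{1/2}.\tag{2.1}$$
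Throughout, $\kappa\ge1$. The positive constants $c$, $K$ and $p_0$ depend only on $\theta$ and may change from line to line.

The method has one parameter $p\ge2$. Define
$$h=\min(1,\pi^2/\log p),\quad J=\lceil(p+3)/h\rceil,\quad D=\lceil p\rceil,\quad\alpha_a=e^{-ah},\quad\sigma_a=\frac{1-\alpha_a}{1+\alpha_a}.$$
Partition the odd positive integers, and separately the even ones, into consecutive *blocks*
$$\{L_0,L_0+2,\dots,L_0+2S\},\qquad S=\lfloor L_0/p\rfloor.$$
For $\ell$ in such a block, put $t(\ell)=(\ell-L_0)/(4S)\in[0,1/2]$, with $t(\ell)=0$ if $S=0$. The first elements of successive blocks have ratio at least $1+2/p$. Hence $O(p^2)$ blocks meet $[1,e^p]$.

**Algorithm 2.1** (flexible minimal residual method with fading sums).

1. Set $r_0:=b-Ax_0$, $\hat x:=x_0$, $\hat r:=r_0$, and set all vectors $y_{B,a,d}$ to zero.
2. For $k=0,1,\dots$ until convergence, perform lines 3–6.
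3. Choose any $\ell_k\ge1$ and compute $z_k:=C^{(\ell_k)}r_k$.
4. If $\ell_k\le e^p$, let $B$ be its block. For $1\le a\le J$ and $0\le d\le D$, set $y_{B,a,d}:=\sigma_ay_{B,a,d}+t(\ell_k)^dz_k$, where $0^0=1$.
5. Let $\mathcal U_k$ be spanned by $z_k$, $x_k-\hat x$ and all $y_{B,a,d}$. Let $x_{k+1}$ minimize $\|b-Ax\|$ over $x_k+\mathcal U_k$, and set $r_{k+1}:=b-Ax_{k+1}$.
6. If $\|r_{k+1}\|\le\|\hat r\|/2$, set $\hat x:=x_{k+1}$, $\hat r:=r_{k+1}$, and reset all $y_{B,a,d}$ to zero.

For a fixed preconditioner $C$ of any kind, take $z_k=Cr_k$ and always perform line 4, with a single block and $t=0$.

Enlarging $\mathcal U_k$ to $\operatorname{span}\{z_0,\dots,z_k\}$ gives untruncated flexible GCR. Lines 4 and 6 then have no effect on the iterates. All convergence bounds below also hold for that method, with the same proofs.

The steps between two resets form a *cycle*. Let $F_k$ be the preconditioned matrix at step $k$, so that $Az_k=F_kr_k$. If $\|\mathrm I-F_k\|\le1$, then $\|F_kr_k\|^2\le2\langle F_kr_k,r_k\rangle$, and hence
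$$\|r_{k+1}\|^2\le\|r_k-\tfrac12F_kr_k\|^2\le\|r_k\|^2-\tfrac12\langle F_kr_k,r_k\rangle.\tag{2.2}$$
We begin with the relations that hold within a cycle.

**Lemma 2.1.** *Assume $\|\mathrm I-F_k\|\le1$ and $\operatorname{Re}W(F_k)\ge1/\kappa$ for all $k$. Consider a complete or incomplete cycle, scaled so that $\|\hat r\|=1$.*

*(i) Each step $k$ of the cycle satisfies $\|r_k\|\le1$ and $\langle r_k,\hat r\rangle>1/4$.*

*(ii) The sum of $\langle F_kr_k,r_k\rangle$ over the cycle is at most $2$, and the cycle has at most $8\kappa$ steps.*

*(iii) Let $k_1<\dots<k_q$ be the steps of the cycle that update a given block. Write $u_j=r_{k_j}$ and $\Phi_j=F_{k_j}$, and let $t_j$ be the value of $t$ at step $k_j$. Then*
$$\Bigl\langle\sum_{i<j}\sigma_a^{j-1-i}t_i^d\,\Phi_iu_i,\ u_j\Bigr\rangle=0\qquad(1\le j\le q,\ 1\le a\le J,\ 0\le d\le D).\tag{2.3}$$

*Proof.* At every step but the first, $r_k\perp A\,\mathcal U_{k-1}$ and $x_k-\hat x\in\mathcal U_{k-1}$. Since $A(x_k-\hat x)=\hat r-r_k$, we have $\langle r_k,\hat r\rangle=\|r_k\|^2$. This exceeds $1/4$ because no reset has occurred, which gives (i).

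Summing (2.2) gives the first claim of (ii). The second follows because each term exceeds $1/(4\kappa)$.

For $j>1$, the sum in (2.3) equals $Ay_{B,a,d}$ at the start of step $k_j$, and this vector lies in $A\,\mathcal U_{k_j-1}$. ∎

By (2.3), any convolution kernel that combines the geometric sequences $\sigma_a^i$ gives an orthogonality relation. The next lemma provides a kernel with a large gain and a controlled phase.

**Lemma 2.2.** *Let $0\le\gamma\le1$ and $1\le q\le e^{p+3}$. There is a function $Y(\zeta)=\sum_{i\ge0}Y_i\zeta^i$, analytic on the closed unit disk, with the following properties.*

*(i) $Y_i\ge0$, $Y_0\le2$, and $Y(1)\ge q^\gamma/e$.*

*(ii) There are real $c_1,\dots,c_J$ such that $Y_i=\sum_ac_a\sigma_a^{i-1}$ for all $i\ge1$.*

*(iii) $|\arg Y(\zeta)|\le(\gamma\pi/2)(1+5/p)$ for $|\zeta|=1$.*

*(iv) If $|\xi|\le\pi/(4q)$, then $|\arg Y(e^{\mathrm i\xi})|\le q|\xi|$ and $|Y(e^{\mathrm i\xi})|\ge Y(1)/\sqrt2$.*

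*Proof.* Let $J_0=\lfloor(\log q)/h\rfloor\le J$ and $\alpha_a'=e^{\gamma h}\alpha_a$, so that $\alpha_a\le\alpha'_a\le\alpha_{a-1}$. Define
$$Y(\zeta)=\prod_{a=1}^{J_0}\frac{s+\alpha_a'}{s+\alpha_a}=\prod_{a=1}^{J_0}\frac{(1+\alpha_a')-(1-\alpha_a')\zeta}{(1+\alpha_a)(1-\sigma_a\zeta)},\qquad s=\frac{1-\zeta}{1+\zeta}.$$
Partial fractions give (ii). Each factor has nonnegative Taylor coefficients because $\alpha_a'\ge\alpha_a$. Moreover,
$$Y_0\le\prod_{a=1}^{J_0}\frac{1+\alpha_{a-1}}{1+\alpha_a}\le2,\qquad Y(1)=e^{\gamma hJ_0}\ge q^\gamma/e.$$
This proves (i).

Let $\zeta=e^{\mathrm i\xi}$ and $\omega=|\tan(\xi/2)|$. Then
$$|\arg Y|=\sum_{a=1}^{J_0}\Bigl(\arctan\frac\omega{\alpha_a}-\arctan\frac\omega{\alpha_a'}\Bigr)=\frac12\int_0^{\gamma h}\sum_{a=1}^{J_0}\operatorname{sech}(\log\omega+ah-v)\,dv.$$
Poisson summation gives, for every real $u$,
$$h\sum_{a\in\mathbb Z}\operatorname{sech}(u+ah)\le\pi\Bigl(1+2\sum_{i\ge1}\operatorname{sech}\frac{\pi^2i}h\Bigr)\le\pi(1+5e^{-\pi^2/h})\le\pi(1+5/p).$$
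Hence (iii) holds.

Finally, using $\alpha_a'\le\alpha_{a-1}$ and telescoping, we obtain
$$|\arg Y|\le\arctan(\omega/\alpha_{J_0}),\qquad|Y|\ge Y(1)\bigl(1+\omega^2/\alpha_{J_0}^2\bigr)^{-1/2}.$$
In the range of (iv), $\omega/\alpha_{J_0}\le q|\xi|<1$. ∎

The following estimate is the core of the analysis. It allows the preconditioned matrix to depend on a parameter, which section 3 will need.

**Lemma 2.3.** *Let $0\le\varphi<\pi/2$, and put*
$$\psi=\frac\pi4-\frac\varphi2,\qquad c_\varphi=\frac{\psi\sin\psi}{143},\qquad\gamma=\frac{1-2\varphi/\pi}{1+5/p}.$$
*Let $F(w)$ be a polynomial whose coefficients are real operators on $\mathcal V$. Assume that*
$$W(F(w))\subset\Sigma_\varphi\cap\{\operatorname{Re}z\ge\mu\}\quad(|w|\le1),\qquad c_\varphi\mu\ge2\cdot4^{-D}.$$
*In the setting of Lemma 2.1(iii), suppose that $\Phi_j=F(t_j)$ for all $j$ and that $q\le e^{p+3}$. Then*
$$\sum_{j=1}^q\langle\Phi_ju_j,u_j\rangle\ge\frac{c_\varphi}{15}\,\mu\,q^{1+\gamma}.$$

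*Proof.* Take $Y$ from Lemma 2.2. For $|\zeta|=|w|=1$, put
$$X(\zeta,w)=\sum_{j=1}^q\frac{\zeta^j\,u_j}{1-t_j\bar w}.$$
With normalized arc length on both circles, define
$$Q=\iint Y(\zeta)\,\langle F(w)X(\zeta,w),X(\zeta,w)\rangle.$$
Integration in $\zeta$ extracts the coefficients of $Y$. Cauchy's formula gives
$$\int\frac{F(w)}{(1-t_i\bar w)(1-t_jw)}=\frac{F(t_i)}{1-t_it_j}.$$
Therefore
$$Q=\sum_{i\le j}Y_{j-i}\frac{\langle\Phi_iu_i,u_j\rangle}{1-t_it_j}.$$

We first bound $Q$ from above. For $i<j$, expand $(1-t_it_j)^{-1}$ as a geometric series. The terms of degree at most $D$ sum to zero by (2.3) and Lemma 2.2(ii). The remainder of the series is at most $4^{-D}/3$, and $|\langle\Phi_iu_i,u_j\rangle|\le2$. Thus
$$Q\le\frac83\sum_j\langle\Phi_ju_j,u_j\rangle+\frac23\,4^{-D}qY(1).\tag{2.4}$$

For the lower bound, Lemma 2.2(iii) gives $|\arg Y|\le\pi/2-\varphi$. So the integrand has nonnegative real part everywhere. On the arc $\zeta=e^{\mathrm i\xi}$, $|\xi|\le\psi/q$, Lemma 2.2(iv) shows that its real part is at least
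$$\frac{Y(1)}{\sqrt2}\,(\sin\psi)\,\mu\|X\|^2.$$
The mean of $X$ over $w$ is $\sum_j\zeta^ju_j$. On this arc, Lemma 2.1(i) therefore yields
$$\int\|X(\zeta,w)\|^2\ge\Bigl|\sum_j\zeta^j\langle u_j,\hat r\rangle\Bigr|^2\ge\Bigl(\frac q4\cos\psi\Bigr)^2\ge\frac{q^2}{32}.$$
The arc has measure $\psi/(\pi q)$, so $Q\ge c_\varphi\mu\,qY(1)$.

The last term of (2.4) is at most half of this lower bound. The claim now follows from $Y(1)\ge q^\gamma/e$ and $3/(16e)>1/15$. ∎

We can now bound the residual for a fixed preconditioner.

**Theorem 2.4.** *Let $F=AC$ satisfy $\|\mathrm I-F\|\le1$ and $W(F)\subset\Sigma_\theta\cap\{\operatorname{Re}z\ge1/\kappa\}$. Let $p\ge\max(2,\log\kappa)$. Then, for all $b\in\mathcal R(A)$ and all $x_0$, Algorithm 2.1 satisfies*
$$\|r_k\|\le2\exp(-ck/\kappa^\beta)\,\|r_0\|.$$

*Proof.* A cycle has $q\le8\kappa\le e^{p+3}$ steps. If $p<p_0$, then $q$ is bounded by a constant.

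If $p\ge p_0$ with $p_0$ large enough, then $2\cdot4^{-D}\le c_\theta e^{-p}\le c_\theta/\kappa$. Lemma 2.3 applies with $F(w)\equiv F$, $\varphi=\theta$ and $\mu=1/\kappa$. Together with Lemma 2.1(ii), it gives $q^{1+\gamma}\le K\kappa$. Since $1+\gamma\ge1/\beta-5/p$ and $q^{5/p}\le e^{13}$, we obtain $q\le K\kappa^\beta$.

In both cases, the first $k$ steps contain at least $k/(K\kappa^\beta)-1$ complete cycles. Each of them halves the residual. ∎

The condition $\|\mathrm I-F\|\le1$ is only a normalization. If $W(F)\subset\Sigma_\theta\cap\{\operatorname{Re}z\ge\mu\}$ with $\mu>0$, then (2.1) shows that a positive multiple of $F$ satisfies the hypotheses with $\kappa=(1+\tau)^2\|F\|/\mu$. Such scaling does not change the residuals.

### 2.1 Sharpness of the bound

Let
$$\mathcal P=\{\varrho e^{\mathrm i\phi}:1/\kappa'\le\varrho\le1,\ |\phi|\le\theta\},\qquad\kappa'\ge600.$$
By [7, Theorem 1.3], a polynomial that equals $1$ at the origin and has modulus at most $\varepsilon$ on $\mathcal P$ has degree at least $c(\kappa')^\beta\log(1/\varepsilon)$.

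For a normal matrix, the worst-case GMRES residual equals the corresponding min-max value on the spectrum [14]. Normal matrices with spectrum in $(\cos\theta)\mathcal P$ satisfy the hypotheses of Theorem 2.4 with $\kappa=\kappa'/\cos^2\theta$. Taking the spectrum sufficiently dense shows that full GMRES improves on Theorem 2.4 by at most a constant factor in the worst-case iteration count.

### 2.2 Computational complexity

For a fixed preconditioner, $\mathcal U_k$ has at most $J+2=O(p\log p)$ generators. For example, $\kappa=10^6$ and $p=14$ give 19. With a variable $\ell_k$, there are $O(p^4\log p)$ generators.

The generators are stored together with their images under $A$. Each step changes them only by scalings and by multiples of $z_k$, apart from $x_k-\hat x$. Updating the Gram matrix of the images thus takes a bounded number of inner products per generator. The least squares problem in line 5 has size independent of $n$.

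Consequently, with a fixed preconditioner, a relative residual $\varepsilon$ costs $O(\kappa^\beta\log(2/\varepsilon))$ applications of the preconditioner and $O(p\log p)$ vector operations per application. Full GMRES needs a number of vector operations quadratic in the iteration count.

## 3 The method preconditioned by a variable number of matrix splitting iterations

Since $G=\mathrm I-AM^{-1}$, the space $\mathcal V$ is invariant under $G$. We assume that, on its complexification,
$$\|G\|\le1-1/\kappa,\qquad2|\operatorname{Im}\langle Gx,x\rangle|\le\tau\bigl(\|x\|^2-\|Gx\|^2\bigr).\tag{3.1}$$
For $\theta=0$, the second condition says that $G=G^*$. For $\theta>0$, it is equivalent to $\|(\sin\theta)G\pm\mathrm i(\cos\theta)\mathrm I\|\le1$. Hence $G^*$ also satisfies (3.1). Normality is not assumed.

Write
$$F^{(\ell)}=\mathrm I-G^\ell,\qquad|x|_\ell^2=\operatorname{Re}\langle F^{(\ell)}x,x\rangle,\qquad\mu_\ell=1-(1-1/\kappa)^\ell.$$
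We will use
$$\mu_\ell\|x\|^2\le|x|_\ell^2\le2\|x\|^2,\qquad\|x\|^2-\|G^\ell x\|^2\le2|x|_\ell^2.\tag{3.2}$$
The last inequality also holds with $G^*$ in place of $G$.

Part (i) of the next lemma goes back to [1]; we include a proof.

**Lemma 3.1.** *Under (3.1), the following hold.*

*(i) $W(F^{(\ell)})\subset\Sigma_\theta$ for all $\ell\ge1$.*

*(ii) For $0\le s\le L-2$,*
$$|\langle G^sF^{(2)}x,y\rangle|\le\frac{4(1+\tau)^2}{s+1}\,|x|_L|y|_L.$$

*Proof.* Put $\delta(x)=(\|x\|^2-\|Gx\|^2)^{1/2}$. Condition (3.1) bounds the Hermitian form of $\mathrm i(G-G^*)$ by $\tau\delta^2$. Therefore
$$|\langle(G-G^*)u,v\rangle|\le\tau\,\delta(u)\delta(v).\tag{3.3}$$
We have
$$G^\ell-(G^*)^\ell=\sum_{a=0}^{\ell-1}(G^*)^{\ell-1-a}(G-G^*)G^a.$$
By (3.3) and the Cauchy–Schwarz inequality,
$$2|\operatorname{Im}\langle G^\ell x,x\rangle|\le\tau\sum_{a=0}^{\ell-1}\delta(G^ax)^2=\tau\bigl(\|x\|^2-\|G^\ell x\|^2\bigr).$$
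With (3.2), this proves (i).

Next, $F^{(2)}=(\mathrm I-G^*G)+(G^*-G)G$, so (3.3) gives
$$|u|_2^2\le\delta(u)^2+\tau\,\delta(Gu)\delta(u)\le(1+\tau)\bigl(\|u\|^2-\|G^2u\|^2\bigr).$$
Summing over $u=G^ax$ and using (3.2), we get
$$\sum_{a=0}^s|G^ax|_2^2\le2(1+\tau)\bigl(\|x\|^2-\|G^Lx\|^2\bigr)\le4(1+\tau)|x|_L^2.$$
The same estimate holds for $G^*$. For each $a=0,\dots,s$, (2.1) gives
$$|\langle G^sF^{(2)}x,y\rangle|\le(1+\tau)\,|G^ax|_2\,|(G^*)^{s-a}y|_2.$$
Averaging over $a$ and applying the Cauchy–Schwarz inequality proves (ii). ∎

We now interpolate the preconditioned matrices of one block by a polynomial that remains sectorial for complex arguments. This avoids fractional powers of $G$, which need not exist.

**Lemma 3.2.** *Assume (3.1) and $p\ge p_0$. There is an angle $\varphi=\theta+K/p\le(\theta+\pi/2)/2$ with the following property. For each block, with largest element $L$, there is a polynomial $F(w)$ with real operator coefficients such that $F(t(\ell))=F^{(\ell)}$ for all $\ell$ in the block, and*
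$$W(F(w))\subset\Sigma_\varphi\cap\{\operatorname{Re}z\ge\mu_L/2\}\qquad(|w|\le1).$$

*Proof.* If $S=0$, take $F(w)\equiv F^{(L)}$. Otherwise $L=L_0+2S\ge L_0+2$, and we define
$$F(w)=\mathrm I-G^{L_0}\sum_{a=0}^S\binom{2Sw}{a}\bigl(-F^{(2)}\bigr)^a.$$
At $w=i/(2S)$, $0\le i\le S$, the sum equals $(\mathrm I-F^{(2)})^i=G^{2i}$. This gives the interpolation property.

Let $K_1=8(1+\tau)^2$. We claim that, for $a\ge1$,
$$|\langle G^{L_0}(F^{(2)})^ax,y\rangle|\le(K_1a/L_0)^a\,|x|_L|y|_L.\tag{3.4}$$
For $a=1$, this follows from Lemma 3.1(ii). For $a\ge2$, let $s=\lfloor L_0/a\rfloor$ and $T=G^sF^{(2)}$. Lemma 3.1(ii) and (3.2) give
$$\|Tx\|\le\frac{K_1a}{L_0}|x|_L,\qquad\|T^*y\|\le\frac{K_1a}{L_0}|y|_L,\qquad\|T\|\le\frac{K_1a}{L_0}.$$
Now (3.4) follows from the factorization $G^{L_0}(F^{(2)})^a=T\,G^{L_0-as}T^{a-2}\,T$.

For $|w|\le1$ and $a\le S$,
$$\Bigl|\binom{2Sw}a\Bigr|\le\frac{(3S)^a}{a!}\le\Bigl(\frac{3eS}a\Bigr)^a.$$
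Since $S\le L_0/p$, we obtain
$$|\langle(F(w)-F(0))x,x\rangle|\le\sum_{a\ge1}(3eK_1/p)^a\,|x|_L^2.$$
Apply this also at $w=1/2$, where $F(1/2)=F^{(L)}$. For $p\ge6eK_1$, it follows that
$$|\langle(F(w)-F^{(L)})x,x\rangle|\le\eta\,|x|_L^2,\qquad\eta=12eK_1/p.$$

The number $\langle F^{(L)}x,x\rangle$ lies in $\Sigma_\theta$ and has real part $|x|_L^2\ge\mu_L\|x\|^2$. If $\eta\le1/2$, the perturbation at most halves this real part. It changes the argument by at most $\arcsin\eta\le\pi\eta/2$. Taking $p_0$ large enough completes the proof. ∎

We are ready to prove the main result.

**Theorem 3.3.** *Assume (3.1), and let $p\ge\max(2,\log\kappa)$. Let $b\in\mathcal R(A)$, and let $x_0$ and the positive integers $\ell_0,\ell_1,\dots$ be arbitrary. Let $m\ge1$ bound the number of blocks updated in the first $k$ steps. Then Algorithm 2.1 satisfies*
$$\|r_k\|\le2\exp\Bigl(-\frac c{m^{1-\beta}}\sum_{j<k}\min(1,\ell_j/\kappa)^\beta\Bigr)\|r_0\|,\tag{3.5}$$
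*where $c>0$ depends only on $\theta$. One may always take $m=O(p^2)$. The iterates are uniquely determined, and they converge to the solution*
$$x_0+M^{-1}\bigl((\mathrm I-G)|_{\mathcal V}\bigr)^{-1}r_0.$$

*Proof.* Call $\min(1,\ell_j/\kappa)^\beta$ the weight of step $j$. Since each complete cycle halves the residual, (3.5) follows if every cycle has total weight at most $Km^{1-\beta}$.

Lemma 2.1 applies because $\|G^\ell\|\le1$ and $\mu_\ell\ge1/\kappa$. If $p<p_0$, a cycle has at most $8e^{p_0}$ steps, and we are done. So let $p\ge p_0$.

A step with $\ell_j>e^p\ge\kappa$ gives $\|r_{j+1}\|\le\|G^{\ell_j}r_j\|\le\|r_j\|/e$ and ends its cycle. Such steps contribute at most $1$ to the weight of a cycle.

Consider a block $B$ with largest element $L$ that is updated $q\ge1$ times in the cycle. Let $\Lambda_B$ be the total weight of these steps. Since $\min(1,\ell/\kappa)\le2\mu_L$ for $\ell\le L$, we have $\Lambda_B\le q(2\mu_L)^\beta$.

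Apply Lemma 2.3 to the polynomial from Lemma 3.2, with $\mu=\mu_L/2\ge e^{-p}/2$. Its hypotheses hold for $p_0$ large enough, because $q\le8\kappa\le e^{p+3}$ and $c_\varphi$ is bounded below in terms of $\theta$. We have $1+\gamma\ge1/\beta-K/p$, and $q^{K/p}$ is bounded by a constant. Hence
$$\sum_{j:\ \ell_j\in B}\langle F_jr_j,r_j\rangle\ge c\,\mu_Lq^{1/\beta}\ge c\,\Lambda_B^{1/\beta},$$
where the sum runs over the $q$ steps and $\|\hat r\|=1$.

By Lemma 2.1(ii), $\sum_B\Lambda_B^{1/\beta}\le K$. Hölder's inequality now gives $\sum_B\Lambda_B\le Km^{1-\beta}$, which proves (3.5). The argument concerns the sequence actually used, so adaptive choices are covered.

Finally, all search directions lie in $M^{-1}\mathcal V$ by (1.2), and $AM^{-1}=\mathrm I-G$ is invertible on $\mathcal V$. Thus
$$x_k=x_0+M^{-1}\bigl((\mathrm I-G)|_{\mathcal V}\bigr)^{-1}(r_0-r_k).$$
This shows uniqueness, and convergence follows from (3.5). ∎

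Taking $m=O(p^2)$ gives (1.3). For a self-adjoint $G$ and $p=\log\kappa\ge2$, the relative residual is therefore at most $\varepsilon$ as soon as
$$\sum_{j<k}\sqrt{\min(\ell_j,\kappa)}\ \ge\ K\sqrt\kappa\,\log\kappa\,\log(2/\varepsilon).$$
If all $\ell_j$ lie between $L$ and $2L$, then $m=O(p)$, and the factor $\log\kappa$ improves to $\sqrt{\log\kappa}$. If $\ell_j$ is constant, then $m=1$.

The exponent $\beta$ cannot be decreased, even for constant $\ell$. To see this, take the set $\mathcal P$ of section 2.1 with any angle smaller than $\theta$, or with angle zero if $\theta=0$. Let $G$ be normal with eigenvalues $(1-w)^{1/\ell}$, where $w$ ranges over a small fixed multiple of $\mathcal P$. These eigenvalues have the form $e^{-x+\mathrm iy}$ with $|y|\le\tau x$. They satisfy the second condition in (3.1) because $|\sin y|\le\tau\sinh x$. The lower bound of section 2.1 then applies to $\mathrm I-G^\ell$, with $\kappa'$ of order $\kappa/\ell$.

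## 4 Examples of matrix splittings

### 4.1 Splittings of symmetric positive semidefinite matrices

Let $A$ be symmetric positive semidefinite and let $E=M+M^{\mathsf T}-A$ be positive definite.

If $M$ is symmetric, use $\langle u,v\rangle=v^*M^{-1}u$. Then $G$ is self-adjoint on $\mathcal V$, with eigenvalues in $(-1,1)$. Thus (3.1) holds with $\theta=0$ and $\beta=1/2$. This covers convergent damped Jacobi and symmetric SOR iterations.

For nonsymmetric $M$, such as the SOR splitting, use $\langle u,v\rangle=v^*A^\dagger u$. With $y=M^{-1}r$,
$$\|r\|^2-\|Gr\|^2=y^*Ey,\qquad2|\operatorname{Im}\langle Gr,r\rangle|=|y^*(M-M^{\mathsf T})y|.$$
Hence (3.1) holds with $\tau$ equal to the spectral norm of $E^{-1/2}(M-M^{\mathsf T})E^{-1/2}$.

In this inner product, the untruncated method is flexible CG and does not need $A^\dagger$. The reset test of the limited-memory method, however, requires the energy norm of the error to be available.

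### 4.2 Generalized shift-splitting

Let $\Omega$ be symmetric positive definite and $M=(\Omega+A)/2$, as in [6]. Use $\langle u,v\rangle=v^*\Omega^{-1}u$. For $r=(\Omega+A)y$, we have $Gr=(\Omega-A)y$ and
$$\|r\|^2-\|Gr\|^2=4\operatorname{Re}y^*Ay,\qquad2|\operatorname{Im}\langle Gr,r\rangle|=4|\operatorname{Im}y^*Ay|.\tag{4.1}$$
Suppose that the Euclidean numerical range of $A$ lies in $\Sigma_\theta$. Then the second condition in (3.1) holds with the same $\theta$, for every $\Omega$.

Moreover, $\|G\|<1$ on $\mathcal V$. Indeed, $\operatorname{Re}y^*Ay=0$ implies $Ay=A^{\mathsf T}y=0$. If $r\in\mathcal V$, this gives $0=y^*r=y^*\Omega y$, so $r=0$.

### 4.3 Splittings without a sector condition

Saddle point matrices with a zero diagonal block and nonzero coupling are not sectorial, so section 4.2 does not cover them. If $A+A^{\mathsf T}$ is positive semidefinite, however, (4.1) still gives $\|G\|\le1$. The argument above, with $\mathcal N(A)=\mathcal N(A^{\mathsf T})$, also shows that $\mathrm I-G$ is invertible on $\mathcal V$.

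For such splittings we have only the following simpler result. It uses random step counts, in the spirit of randomized Hamiltonian Monte Carlo [5].

**Proposition 4.1.** *Assume $\|G\|\le1$ and $\|(\mathrm I-G)^{-1}\|\le\chi$ on $\mathcal V$. Let the $\ell_k$ be independent and uniform on $\{1,\dots,L\}$, where $L\ge4\chi$. Then Algorithm 2.1 satisfies $\mathbb E\|r_k\|^2\le(3/4)^k\|r_0\|^2$.*

*Proof.* We have $\mathbb E\,G^{\ell_k}=L^{-1}G(\mathrm I-G^L)(\mathrm I-G)^{-1}$, which has norm at most $1/2$. Take conditional expectations in (2.2). ∎

Here no lower bound on $1-\|G\|$ is needed.

## 5 Conclusions

For splittings that satisfy (3.1), the number of inner iterations can vary arbitrarily while the exponent of full GMRES is retained, up to logarithmic factors. No inner tolerance is needed, and polylogarithmically many stored vectors suffice. For a fixed sectorial preconditioned matrix, the iteration count is optimal in the worst case up to a constant.

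We do not know whether the factor $m^{1-\beta}$ in (3.5) is necessary for multistep preconditioners. The bound is shown to be sharp only for constant step counts. The constants have not been optimized, and the behavior in floating point arithmetic, including the conditioning of the small least squares problems, has not been analyzed or tested.

## Appendix

The following example shows that Theorem 3.3 does not extend to FGMRES with Arnoldi vectors.

**Proposition A.1.** *There is a consistent system with a splitting that satisfies (3.1) for $\theta=0$, on which FGMRES with the step counts $1,2,6$ breaks down without determining a solution.*

*Proof.* Let $M=\mathrm I$, $G=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)=\operatorname{diag}(x,0,-x)$ with $0<x<1$, and $A=\mathrm I-G$. Take $x_0=0$ and $b=(\sqrt{w_i})_i$, where $w_i>0$, $\sum_iw_i=1$ and $w_1>w_3$. Put $u=x(w_1-w_3)$ and $(g_i)=(1,-2,1)$.

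The Arnoldi vectors are
$$v_1=b,\qquad v_2\propto(G-u\mathrm I)b,\qquad v_3\propto(g_i/\sqrt{w_i})_i.$$
The third vector is generated because $(\mathrm I-G^2)(G-u\mathrm I)b$ equals $uG^2b$ modulo $\operatorname{span}\{b,Gb\}$, and $u\ne0$. In particular, the first two steps do not solve the system.

The vectors $C^{(1)}v_1$, $C^{(2)}v_2$ and $C^{(6)}v_3$ are dependent exactly when
$$\det\Bigl[\,w_i,\quad w_i(1+\lambda_i)(\lambda_i-u),\quad g_i\sum_{a=0}^5\lambda_i^a\,\Bigr]_{i=1}^3=0.$$
At $x=1$, this determinant is $w_3\bigl(6uw_2-4w_1(1-u)\bigr)$. It is positive at $w=(0.5,0.45,0.05)$ and negative at $w=(0.4,0.3,0.3)$. For $x<1$ close to $1$, it therefore vanishes somewhere on the segment between these points.

At such a point, the third step does not enlarge the search space, and no fourth Arnoldi vector exists. Appending a zero row and column to $A$ gives a singular example. ∎
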